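# The Cost of Coherence in Testing Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) answers a query with a Bayesian network that it selects from the evidence, so its answers need not be the conditional probabilities of any one distribution. We ask whether testing still helps when they are required to be. We study Testing Hidden Markov Models (HMMs) with $n$ binary observables and untied parameters. Such a model is *$r$-coherent* if one distribution accounts for all of its posterior marginals on up to $r$ observables, under all hard evidence.

For every fixed $r$, we construct $r$-coherent models of polynomial size, with ordinary threshold tests, whose distributions are at total variation distance $1-o(1)$ from those of all monotone, smooth and decomposable arithmetic circuits of size $2^{n^{c}}$, for some $c>0$. We then bound the number of hidden states that coherence requires. Suppose the past changes the probability of any future by a factor of at most $C$, and each next symbol has probability at least $1/C$. Then $(nC)^{O(r)}$ states represent the distribution exactly, if tests may use exponentially many thresholds. For fixed $r$, almost every distribution needs $\Omega(n^r)$ states, and this order is attained near the uniform distribution, where a plain HMM almost always needs $2^{\lfloor n/2\rfloor}$. In contrast, for almost every $K$-state HMM of length at least $2K$, coherent testing saves no state.

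## 1. Introduction

Testing Bayesian Networks were proposed to bring the expressiveness of neural networks to Bayesian networks (BNs) (Choi & Darwiche, 2018; Choi et al., 2019). A TBN chooses its conditional probability tables (CPTs) by testing posteriors, and then reasons with the chosen BN. Shen et al. (2019) proved that d-separation survives this process, and showed that testing can compensate for dependencies that a model omits. Huang & Darwiche (2021) identified networks and queries for which choosing CPTs from the evidence compensates fully.

These recovery results concern a designated query or class of queries. A main reason to prefer a model to a function, however, is that a model answers all queries and its answers agree with each other. A TBN can lose this property. The kidney stone TBN of Shen et al. (2019) makes stone size independent of treatment. Yet its success rates obey the law of total probability only if about 75% of stones are large under one treatment and about 22% under the other. It fits the data because its answers are inconsistent.

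Is all of the extra power of testing obtained in this way? We show that it is not, and we measure how much remains when the answers must come from one distribution. We work with Testing HMMs over binary observables, with hard evidence and queries on up to $r$ observables.

First, for fixed $r$, a coherent Testing HMM of polynomial size can define a distribution that arithmetic circuits compiled from BNs cannot approximate unless they have size $2^{n^{\Omega(1)}}$. This uses only the original threshold tests.

Next, every distribution whose past has bounded influence on its future, and whose symbols are never too unlikely, has an exact coherent representation with polynomially many states for fixed $r$. The distribution may have dependencies of any range and any order. This uses tests with many thresholds.

Finally, we prove lower bounds that hold for every way of selecting CPTs from earlier evidence. They show that the exponent of the polynomial must grow linearly with $r$, and that a generic HMM of sufficient length cannot be compressed at all.

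Section 2 reviews Testing HMMs and Section 3 defines coherence. Section 4 separates coherent models from arithmetic circuits, and Section 5 bounds the number of states. Section 6 is a case study on data generated by larger HMMs, and Section 7 concludes. Proofs are in Appendix A.

## 2. Testing HMMs

A Testing HMM is a TBN with hidden nodes $H_1\to\cdots\to H_n$, where $n\ge2$, and with one binary observable child $X_t$ for each $H_t$.

### 2.1. Syntax

Each hidden node has at most $k$ states, and we call $k$ the *number of states* of the model. Node $H_1$ and the observables have regular CPTs. Nodes $H_2,\dots,H_n$ are testing. Parameters may differ from one step to the next.

The CPT of $H_{t+1}$ has a *row* for each state $h$ of $H_t$. The row selects a distribution on $H_{t+1}$ from the posterior of $h$, in one of two ways.

- An *ordinary test* compares the posterior with one threshold and selects one of two distributions. This is the original mechanism. A model with ordinary tests has $O(nk^2)$ parameters.
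- An *interval test* has finitely many thresholds, and one distribution for each interval that they define. It is among the refined schemes allowed by Shen et al. (2019, Section 3).

### 2.2. Semantics

Evidence is a string $e\in\{0,1,*\}^n$, where $e_t=*$ means that $X_t$ is unobserved. A shorter string leaves all later variables unobserved. We write $e_{\le t}$ and $e_{<t}$ for prefixes.

We follow the generalized selection rule of Shen et al. (2019). The CPT of $H_{t+1}$ is selected from the posterior on $H_t$ given $e_{\le t}$, computed with the CPTs selected so far. Later evidence lies below $H_{t+1}$ and cannot take part. The process yields a plain HMM with distribution $P^e$, and the answer to a query on unobserved variables $X_T$ is

$$Q(x_T\,\|\,e)=P^e(x_T\mid e).$$

The *margin* of a model with ordinary tests is the least distance between a posterior and its threshold, over all evidence and all rows whose two distributions differ.

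### 2.3. Policies

It helps to separate the choice of CPTs from its implementation by tests, as Huang & Darwiche (2021) do.

**Definition 1** *A policy is defined like a Testing HMM, except that the CPT of $H_{t+1}$ is an arbitrary function of $e_{\le t}$.*

Every Testing HMM is a policy, so lower bounds for policies apply to threshold, interval and sigmoid selection alike. The next proposition gives a converse.

**Proposition 1** *Consider a policy with $k$ states in which each $X_t$ is a function of $H_t$, and $0<P^e(X_t=1\mid e_{<t})<1$ for all $t$ and $e$. Some Testing HMM with interval tests and $2k$ states gives the same answer to every query on observables.*

## 3. Coherence

All target distributions $P$ are strictly positive distributions on $\{0,1\}^n$, and $1\le r\le n$.

**Definition 2** *A Testing HMM or policy $r$-represents $P$ iff $P^e(e)>0$ and $Q(x_T\,\|\,e)=P(x_T\mid e)$ for all evidence $e$, all sets $T$ of at most $r$ unobserved positions, and all values $x_T$. It is $r$-coherent iff it $r$-represents some $P$.*

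The case $r=1$ already covers the prediction, smoothing and imputation of every observable, under every pattern of missing values. It also fixes the probability of evidence.

**Proposition 2** *If a policy $r$-represents $P$, then $P^e(e)=P(e)$ for all evidence $e$.*

A coherent model therefore determines $P$, and it computes the probability of any partial instantiation in one forward pass.

There are two settings in which coherence removes the benefit of testing. If $r=n$, then $P$ is the marginal of the plain HMM selected under empty evidence. If a TBN over any DAG has no hidden nodes and agrees with $P$ on all single-variable queries, then $P$ factorizes over that DAG. This follows from the d-separation theorem of Shen et al. (2019), which makes each node independent of its predecessors given its parents. The open case is that of hidden nodes and small $r$.

The difficulty comes from evidence that follows the query variables. Predictive queries alone can be matched by a two-state policy that draws $X_{t+1}$ from $P(\cdot\mid e_{\le t})$. But an unobserved variable can be correlated with later evidence only through the hidden states. The model must maintain these correlations without knowing which variables will be queried or what will be observed later.

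## 4. The Succinctness of Coherent Models

We compare Testing HMMs with arithmetic circuits (ACs) of the following kind. Leaves are nonnegative constants or indicators of variable values. Internal nodes are nonnegative weighted sums or binary products. The children of a sum mention the same variables, the children of a product mention disjoint variables, and the root mentions all variables.

These are the monotone, smooth and decomposable ACs, and below *AC* always means such a circuit. Its size is its number of nodes. It *computes* a distribution if its output is proportional to that distribution. The class includes the circuits compiled from BNs by variable elimination, jointrees or knowledge compilation, for any DAG and any hidden variables (Darwiche, 2003; Choi & Darwiche, 2017).

### 4.1. Representing a Weak Signal

Let $g:\{0,1\}^m\to[-1,1]$ and $0<\delta<1$. The distribution $P_{g,\delta}$ has independent fair bits $X_1,\dots,X_m$ and a last bit $Z$ with

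$$E\big[(-1)^Z\mid x\big]=\delta\, g(x).$$

*Padding* this distribution means inserting fair bits just before $Z$, independent of all other variables.

**Proposition 3** *Fix $r$. Suppose a Boolean circuit of size $s$ maps each $e\in\{0,1,*\}^m$ to the sign and exact binary expansion of the average of $g$ over the completions of $e$. Then for some $\delta\ge(m+s)^{-O(1)}$, a padding of $P_{g,\delta}$ is $r$-represented by a Testing HMM with ordinary tests. Its length, number of states and inverse margin are $(m+s)^{O(1)}$.*

The selected HMM does not encode $g$. It encodes only the terms of degree at most $r$ in the restriction of $g$ to the unobserved variables. The tests compute these terms from the evidence, and no query on $r$ variables can detect the missing ones.

### 4.2. The Separation

The next proposition supplies a signal that small ACs cannot carry. Its proof combines two known tools: the decomposition of ACs into balanced products (Valiant, 1980; Martens & Medabalimi, 2014) and the discrepancy of inner products (Chor & Goldreich, 1988). De Colnet & Mengel (2020) use bilinear forms similarly for Boolean compilation.

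**Proposition 4** *For each $m>45$ there is a quadratic polynomial $q$ over $\mathbb F_2$ such that $g=(-1)^q$ has the following property. If an AC of size $S$ computes a distribution at total variation distance $\varepsilon$ from $P_{g,\delta}$, then $3\varepsilon\ge\delta-5S\,2^{-m/20}$.*

Independent repetition turns the weak signal into a strong separation.

**Theorem 1** *For every fixed $r$ there is a $c>0$ such that, for infinitely many $n$, some positive distribution $P_n$ on $n$ bits has both of these properties.*

1. *It is $r$-represented by a Testing HMM with ordinary tests, $n^{O(1)}$ states and margin $n^{-O(1)}$.*
2. *Every distribution computed by an AC of size at most $2^{n^c}$ is at total variation distance at least $1-2^{-n^c}$ from $P_n$.*

Other models are known to outperform ACs by using subtraction or division (Valiant, 1980; Sharir & Shashua, 2018; Zhang et al., 2021). In Theorem 1, every answer is a posterior of a small plain HMM, and every tested posterior stays an inverse polynomial away from its threshold.

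## 5. The Number of States

We now turn from particular distributions to a broad class, and ask how large the selected HMMs must be.

### 5.1. Exact Representation

**Definition 3** *A distribution $P$ is $C$-bounded iff, for all $0\le t<n$, all pasts $z,z'\in\{0,1\}^t$, all futures $f\in\{0,1\}^{n-t}$ and both bits $a$,*

$$P(f\mid z)\le C\,P(f\mid z')\qquad\text{and}\qquad P(X_{t+1}=a\mid z)\ge 1/C.$$

This limits the strength of dependence, but not its range or its order. Here are three examples.

- A distribution whose probabilities are within a factor $c\ge2$ of each other is $c^2$-bounded.
- An HMM with any number of states has $C$-bounded observations if the rows of each transition table are entrywise within a factor $C$ of each other and all emission probabilities are at least $1/C$.
- A zero-field Ising model is $(1+e^{4w})$-bounded if the couplings across each cut between past and future have total absolute weight at most $w$. For couplings that decay as the inverse square of distance, this is polynomial in $n$.

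The following theorem is the main representation result.

**Theorem 2** *Every $C$-bounded distribution on $n$ bits is $r$-represented by a Testing HMM with interval tests and $(nC)^{O(r)}$ states. The constant in the exponent is absolute.*

Plain HMMs have no such bound, even approximately. With $g$ from Proposition 4, the distribution $P_{g,1/2}$ is $9$-bounded, and every HMM within total variation distance $1/8$ of it has $2^{\Omega(n)}$ states.

Theorem 2 bounds states and not thresholds, which may be exponentially many and closely spaced. An exponential number of parameters is unavoidable in general, since for $C\ge3$ the class has dimension $2^n-1$.

The construction resembles a particle filter (Gordon et al., 1993), in that each hidden state stands for one imputation of the unobserved past. Unlike a particle filter, it is exact for all $3^n$ evidence strings at once. Each step extends most particles by a single value, using a rounding that preserves moments, as in balanced sampling and cubature (Deville & Tillé, 2004; Litterer & Lyons, 2012). It then cancels the rounding error by a regression adjustment of the kind used in survey calibration (Deville & Särndal, 1992). The adjustment is made for every possible future at the moment the error arises, which keeps errors from compounding.

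### 5.2. Lower Bounds

The rank of the matrix of past and future probabilities bounds the number of states of a plain HMM (Carlyle & Paz, 1971). The following part of that argument survives testing.

**Proposition 5** *Suppose a policy with $k$ states $r$-represents $P$, and let $1\le t<n$. There are distributions $\nu_1,\dots,\nu_k$ on $\{0,1\}^t$ such that, for every future $f$, some mixture of them agrees with $P(X_{\le t}\mid f)$ on all marginals over at most $r$ variables.*

Hence the matrix with entries $P(x_T,f)$ has rank at most $k$. Its rows are the instantiations $x_T$ with $T\subseteq\{1,\dots,t\}$ and $|T|\le r$, and its columns are the futures. We call it the *marginal matrix* at $t$.

**Theorem 3**

1. *For Lebesgue-almost every $P$, a policy that $r$-represents $P$ has at least $\sum_{j\le r}\binom{\lfloor n/2\rfloor}{j}$ states.*
2. *Every $P$ in some neighborhood of the uniform distribution, depending on $n$ and $r$, is $r$-represented with interval tests and $2^{r+2}\binom nr$ states.*
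3. *For $1\le m\le n/2$ and $C=(2^m+1)^2$, some $C$-bounded distribution cannot be $1$-represented by a policy with fewer than $C^{1/18}$ states.*

For fixed $r$, almost every distribution near the uniform one thus needs $\Theta(n^r)$ states. Taking $r=n$ in the first part shows that a plain HMM needs $2^{\lfloor n/2\rfloor}$. Distributions near the uniform one are $3$-bounded, so the exponent of $n$ in Theorem 2 must grow linearly with $r$. The third part shows that a polynomial dependence on $C$ is also needed.

## 6. A Case Study: Larger HMMs

Shen et al. (2019) fit binary Testing HMMs to data from third-order HMMs, and often obtained accurate predictions. One may hope that a better selection mechanism would get the other queries right as well. For exact answers on long enough chains, it almost never can.

**Theorem 4** *Consider time-homogeneous data-generating models with binary observables. The following hold for Lebesgue-almost all values of their initial, transition and emission parameters.*

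1. *If the model is an HMM with $K$ states and $n\ge2K$, a policy that $1$-represents its observations has at least $K$ states.*
2. *If the model is a third-order HMM with binary hidden nodes and $n\ge11$, a policy that $1$-represents its observations has at least $8$ states.*

Plain HMMs attain both bounds, so coherent testing saves no state here.

This contrast with Theorem 2 has a simple source. For $r=1$, the marginal matrix has rank at most $n$, however complex the distribution is. When the true model is small compared with $n$, this matrix typically exposes every one of its states. The savings of Theorem 2 appear when a plain HMM would need far more states than there are observables.

## 7. Conclusion

The expressiveness of testing does not depend on violating the laws of probability. For queries on a fixed number of variables, coherent Testing HMMs can be far smaller than any AC, and with interval tests they represent every $C$-bounded distribution using a number of states polynomial in $n$ and $C$. Coherence does have a cost, which is $\Theta(n^r)$ states for typical distributions near the uniform one, and which rules out compressing generic small HMMs.

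Our main results are limited to chains and hard evidence. Other hidden structures remain open, as does the best constant in the exponent of Theorem 2.

## A. Proofs

For $e\in\{0,1,*\}^t$, let $U(e)\subseteq\{1,\dots,t\}$ be its starred positions. Let $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Two distributions agree on all marginals over at most $r$ variables iff they give each $\chi_T$ with $|T|\le r$ the same expectation. We write $E^e$ for expectation under $P^e$.

**Proposition 1** Add to $H_t$ a bit $b$, drawn independently of everything else with probability $\tau_b(e_{<t})\in(0,1)$. The posterior of state $(h,b)$ is then

$$\tau_b(e_{<t})\,P^e(h\mid e_{\le t}),$$

where the second factor is that of the policy and does not depend on $\tau$.

Fix $(h,b)$ and take two distinct prefixes of length $t$ for which this posterior is positive. If they differ before position $t$, equality of the posteriors is a nontrivial affine equation in the numbers $\tau_1(\cdot)$. Choose these numbers to violate all of the finitely many such equations. If the prefixes differ only at $t$, one ends in $*$ and the other in the bit $x$ emitted by $h$. The posteriors then differ by the factor $P^e(X_t=x\mid e_{<t})\ne1$.

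So a positive posterior identifies $e_{\le t}$. An interval test can therefore select the row that the policy prescribes, together with the distribution of the next added bit. Rows with zero posterior may select anything, as they affect neither later posteriors nor answers given $e$. The claim follows by induction on $t$. □

**Proposition 2** The distribution of $X_1,\dots,X_t$ under $P^e$ depends on $e$ only through $e_{<t}$. For an observed position $t$, this gives $P^e(e_t\mid e_{<t})=Q(e_t\,\|\,e_{<t})=P(e_t\mid e_{<t})$. Multiply over the observed positions. □

**Proposition 3** Let $\mathcal J$ be the family of subsets of $\{1,\dots,m\}$ of size at most $r$, and let $D=|\mathcal J|$. Let $e$ be the evidence on $X_1,\dots,X_m$. For $J\in\mathcal J$, define $\hat g_e(J)$ as the average of $g\chi_J$ over the completions of $e$ if $J\subseteq U(e)$, and as $0$ otherwise.

Each nonzero $\hat g_e(J)$ is a signed average of at most $2^r$ outputs of the given circuit. So there is a NAND circuit with $R=(m+s)^{O(1)}$ wires, including two input wires that encode each $e_i$, whose wire values $v_a(e)\in\{0,1\}$ satisfy

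$$\hat g_e(J)=\sum_a\alpha_{J,a}\,v_a(e)$$

for constants $|\alpha_{J,a}|\le1$. The wires in this sum hold the binary digits of the positive and negative parts of $\hat g_e(J)$. Set $\delta=1/(2DR)$.

*States.* A hidden state contains a *tracker* and a *cell*. The tracker $\tau$ holds a set $J\in\mathcal J$, and the pair $(e_i,X_i)$ for each $i\in J$ read so far. Let $\pi(\tau)=2^{-j}/D$, where $j$ is the number of stars in $\tau$. The cell is a pair $(a,b)$ of a wire and a bit. At $H_1$, the set $J$ and the wire $a$ are uniform and independent, and $b=0$.

*Reading.* For $t\le m$, node $H_t$ also holds a fresh fair bit, which it emits as $X_t$. Its tracker and cell describe the positions before $t$. In particular, $b=v_a(e)$ if $a$ is an input wire of such a position, and $b=0$ otherwise.

Given $e_{\le t}$, a state with positive posterior has posterior $\pi(\tau)/(2R)$ if $e_t=*$, and $\pi(\tau)/R$ otherwise. The threshold $3\pi(\tau)/(4R)$ therefore tells each row whether $X_t$ was observed. The row also contains the value of $X_t$. It uses both to update the tracker if $t\in J$, and to update the cell if $a$ is an input wire of position $t$.

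*Computing.* From $H_{m+1}$ until the last node, every state emits a fair padding bit, so evidence on these bits changes no posterior. We evaluate the gates in topological order. Between gates we maintain the following, given $e$:

- the cell is independent of $(\tau,X_1,\dots,X_m)$;
- wire $a$ has a probability $w_a\ge1/(2R)$ that does not depend on $e$;
- $b=v_a(e)$ if $a$ is an input or has been evaluated, and $b=0$ otherwise.

Let $\mu=1/(4R^2)$. A gate with inputs $a',a''$ and output $a$ takes two transitions. The first moves probability $\mu$ from each input wire to $a$ and leaves $b$ unchanged. Write $u=v_{a'}(e)+v_{a''}(e)$, and let $w_a$ be the new probability of $a$. For each tracker of positive posterior, states $(\tau,a,1)$ and $(\tau,a,0)$ now have posteriors

$$\pi(\tau)\,\mu u\qquad\text{and}\qquad\pi(\tau)\,(w_a-\mu u).$$

The second transition gives these rows the thresholds obtained by putting $u=3/2$. Each row learns whether $u=2$ and sets $b$ to the value of the gate. All other rows keep their state. A wire gives away at most $2R\mu=1/(2R)$ in total, so the invariant holds.

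*Output.* The last hidden node is a bit, which it emits as $Z$. From state $(\tau,a,b)$ we draw it so that

$$E\big[(-1)^Z\big]=\delta D\,\chi_J(X)\,\alpha_{J,a}\,b/w_a .$$

The tracker determines $\chi_J(X)$, and the right side lies in $[-1,1]$. Averaging over the cell and over $J$ gives, for every completion $x$ of $e$,

$$E^e\big[(-1)^Z\mid x\big]=\delta\sum_{J\in\mathcal J}\hat g_e(J)\chi_J(x).$$

By orthogonality, $E^e[(-1)^Z\chi_T\mid e]=\delta\,\hat g_e(T)$ for $T\subseteq U(e)$ with $|T|\le r$, as under $P_{g,\delta}$. In both distributions, the variables before $Z$ are independent fair bits and the padding is independent of the rest. Hence, given the evidence before $Z$, the two agree on the joint marginal of $Z$ and any $r$ other variables. Conditioning on $Z$ when it is observed proves $r$-representation.

The length is $O(R)$, the number of states is $O(5^rDR)$, and the margin is at least $2^{-r}\mu/(2D)$. □

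**Proposition 4** Call a partition $(A,B)$ of $\{1,\dots,m\}$ *balanced* if both parts have at least $m/3$ elements. Let $q=\sum_{ij}x_ix_j$, summed over the edges of a uniformly random graph. At most $2^{m^2/5}$ matrices in $\mathbb F_2^{A\times B}$ have rank at most $m/5$, while $|A||B|\ge2m^2/9$. Since $2^m2^{-m^2/45}<1$, we can fix a graph whose adjacency matrix has rank $\rho>m/5$ across every balanced partition.

Up to the signs of rows and columns, the matrix $g(x_A,x_B)$ is the sign matrix of a bilinear form of rank $\rho$. It has $2^\rho$ equal nonzero singular values and Frobenius norm $2^{m/2}$. Its spectral norm is therefore $2^{(m-\rho)/2}$.

Let the AC compute $P'$. Descend from the root, always to a child that mentions the most variables among $X_1,\dots,X_m$. This reaches a node that mentions between $m/3$ and $2m/3$ of them. By decomposability, the output is the value of this node times a nonnegative function of the other variables, plus the output of the circuit with this node set to zero. Remove the node and all nodes that thereby vanish, and repeat.

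After splitting on the value of $Z$, this writes $P'$ as a mixture of at most $2S$ components. Each has a constant $Z$ and a product distribution $\alpha(x_A)\beta(x_B)$ over its own balanced partition.

Let $d=m/20$. In a component, call $x_A$ *heavy* if $\alpha(x_A)>2^{d-|A|}$, and similarly for $x_B$. Let $W$ be the set of $x$ with a heavy part in some component. Its uniform measure is at most $4S2^{-d}$, so $P'(W)\le4S2^{-d}+\varepsilon$.

With heavy values removed, $\|\alpha\|_2\|\beta\|_2\le2^{d-m/2}$. The remaining part of a component thus contributes at most $2^{d-\rho/2}\le2^{-d}$ to its expectation of $(-1)^Zg(X)$. The removed parts have total weight at most $P'(W)$. Hence

$$\delta-2\varepsilon\le E_{P'}\big[(-1)^Zg(X)\big]\le2^{-d}+4S2^{-d}+\varepsilon,$$

where the first inequality holds because the expectation under $P_{g,\delta}$ is $\delta$. □

**Theorem 1** Take $g=(-1)^q$ from Proposition 4. Its averages over subcubes lie in $\{0\}\cup\{\pm2^{-j}:0\le j\le m\}$ and are computable in polynomial time, by the usual elimination. A restriction of $q$ is quadratic. If it contains $x_ix_j$, write it as $(x_i+L)(x_j+L')+q'$, where $L,L'$ are affine, $q'$ is quadratic, and none of the three involves $x_i$ or $x_j$. The average is then half that of $(-1)^{q'}$. The affine case is immediate.

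Proposition 3 gives a padded distribution with $\delta\ge m^{-O(1)}$, which we call a *block*. Let $P_n$ consist of $M=\lceil32m/\delta^2\rceil$ independent blocks, so that $m\le n\le m^{O(1)}$. Concatenate their Testing HMMs, letting the first hidden node of each block ignore its parent. Every selected HMM factorizes over the blocks, and each factor depends only on the evidence in its block. This proves the first property.

Suppose an AC of size $S\le2^{m/21}$ computes $P'$. Conditioning and summing out only replace leaves by constants. So the distribution of $(X_1,\dots,X_m,Z)$ in a block, given any values of the earlier blocks with positive probability, is computed by an AC of size at most $S$. For large $m$, Proposition 4 puts it at distance at least $\delta/4$ from $P_{g,\delta}$. Restoring the padding cannot reduce this distance.

For two distributions $p,p'$ at total variation distance $\varepsilon$, the affinity $\sum_x\sqrt{p(x)p'(x)}$ lies between $1-\varepsilon$ and $\sqrt{1-\varepsilon^2}$. Each block thus has conditional affinity at most $\exp(-\delta^2/32)$. Summing out the blocks from last to first bounds the affinity of $P_n$ and $P'$ by $\exp(-M\delta^2/32)\le\exp(-m)$. Their distance is at least $1-\exp(-m)$. Choose $c$ so that $n^c\le m/21$ for large $m$. □

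The proof of Theorem 2 needs a lemma. From here on, let

$$D=\sum_{j\le r}\binom nj,\qquad \sigma=\big(D\,(2C^2)^r\big)^{-2}.$$

**Lemma 1** *Let $P$ be $C$-bounded, let $e$ be an evidence prefix, and let $\Phi$ be the vector of all $\chi_T$ with $T\subseteq U(e)$ and $|T|\le r$. Every eigenvalue of $E_P[\Phi\Phi^\top\mid e]$ is at least $\sigma$.*

*Proof.* Write $P(x)=P(x_{<i})P(x_i\mid x_{<i})P(x_{>i}\mid x_{\le i})$. Flipping $x_i$ changes each of the last two factors by a factor of at most $C$. So if $x^S$ denotes $x$ with the positions in $S$ flipped, then $P(x)\le C^{2|S|}P(x^S)$.

Let $\varphi=v^\top\Phi$ with $\|v\|_2=1$. By Parseval's identity, $|\varphi(y)|\ge1$ for some $y$. For any $x$, let $\Delta\subseteq U(e)$ be the starred positions where $x$ and $y$ differ. Möbius inversion gives

$$\varphi(y)=\sum_{T\subseteq\Delta}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\varphi(x^S).$$

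The inner sum vanishes when $|T|>r$, since $\varphi$ has degree at most $r$. Hence

$$1\le\sum_{T\subseteq U(e),\,|T|\le r}\ \sum_{S\subseteq T}|\varphi(x^S)|.$$

Taking expectations over $x$ given $e$ yields $1\le D\,2^rC^{2r}\,E_P[\,|\varphi|\mid e\,]$. Therefore $E_P[\varphi^2\mid e]\ge\sigma$. □

**Theorem 2** Set

$$\gamma=\frac{\sigma}{10nCD},\qquad\eta=\frac{\gamma\sigma}{2D},\qquad L=\left\lceil\frac{8(n+1)C^4}{\eta^2}\right\rceil .$$

Both $D$ and $L$ are $(nC)^{O(r)}$.

A *system* for a prefix $e$ of length $t$ is a finite list of *particles* $h$. Each has a weight $w_h>0$, a completion $z_h\in\{0,1\}^t$ of $e$, and a distribution $\kappa_h$ on futures $f\in\{0,1\}^{n-t}$. The weights sum to one. For $T\subseteq U(e)$, define

$$m_T(f)=\sum_hw_h\,\chi_T(z_h)\,\kappa_h(f),\qquad m^\star_T(f)=E_P\big[\chi_T\,\mathbf 1\{X_{>t}=f\}\mid e\big].$$

We build a system for every prefix so that the following hold.

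- **(A)** $m_T(f)=m_T^\star(f)$ for all $f$ and all $|T|\le r$.
- **(B)** $|m_T(f)-m^\star_T(f)|\le2t\gamma\,P(f\mid e)$ for all $f$ and all $|T|\le2r$.
- **(C)** For each $h$, the ratio $\kappa_h(f)/P(f\mid z_h)$ is positive and varies over $f$ by a factor of at most $\exp(5tC\gamma)$.

The empty prefix has one particle, with $\kappa=P$. Given a system for $e$ of length $t<n$, we build systems for $e0$, $e1$ and $e*$. Let $\Phi$ be as in Lemma 1, and write a future as $af$, with first bit $a$.

The factor in (C) is less than $2$, and conditioning on $a$ does not increase it. Since $\kappa_h(\cdot\mid a)$ and $P(\cdot\mid z_ha)$ both sum to one, their ratio lies in $[1/2,2]$. Moreover, $P(f\mid ea)$ is an average of numbers $P(f\mid za)$, each within a factor $C$ of $P(f\mid z_ha)$. Hence

$$\frac{P(f\mid ea)}{2C}\le\kappa_h(f\mid a)\le2C\,P(f\mid ea).\tag{1}$$

*Step 1: rounding.* Lay the weights end to end and cut them into $L$ groups of weight $1/L$. A particle that is cut becomes several pieces with the same $z_h$ and $\kappa_h$. This adds fewer than $L$ particles and changes no $m_T$.

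Let $p_h$ be the probability under $\kappa_h$ that the first bit is $1$. For each group, consider the polytope of vectors $(q_h)$ with entries in $[0,1]$ that satisfy

$$\sum_{h}w_hq_h\Phi(z_h)=\sum_{h}w_hp_h\Phi(z_h),\tag{2}$$

with sums over the group. The vector $(p_h)$ lies in this polytope, so it is the mean of some random vertex. Draw such a vertex independently for each group. As (2) has at most $D$ equations, a vertex has at most $D$ entries outside $\{0,1\}$.

Put $q_h(1)=q_h$ and $q_h(0)=1-q_h$. Summing over all groups, define

$$\tilde m_T(af)=\sum_hw_h\,q_h(a)\,\chi_T(z_h)\,\kappa_h(f\mid a).$$

Its mean is $m_T(af)$. By (1) and $P(a\mid e)\ge1/C$, each group contributes at most $2C^2P(af\mid e)/L$ in absolute value. By Hoeffding's inequality, the bound

$$|\tilde m_T(af)-m_T(af)|\le\eta\,P(af\mid e)\tag{3}$$

fails with probability at most $2\exp(-\eta^2L/(8C^4))\le2\exp(-n-1)$. There are at most $2^n$ triples $(T,a,f)$, so we can fix vertices for which (3) always holds.

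*Step 2: correction.* Fix $a$. The system for $ea$ has one particle for each $h$ with $q_h(a)>0$. Its completion is $z_ha$ and its weight is

$$w'_h=w_hq_h(a)/P(a\mid e).$$

These weights sum to one, by (2) and (A) with $T=\emptyset$. Define an error vector $\xi(f)$, indexed like $\Phi$, and a matrix $G$ by

$$\xi_T(f)=\frac{m^\star_T(af)-\tilde m_T(af)}{P(a\mid e)},\qquad G=\sum_hw'_h\,\Phi(z_h)\Phi(z_h)^\top .$$

By (A) and (3), $|\xi_T(f)|\le\eta P(f\mid ea)$. By (A) and (2), $\sum_f\xi(f)=0$.

Entry $(T,T')$ of $G$ equals $\sum_f\tilde m_{T\triangle T'}(af)/P(a\mid e)$. By (B) and (3), it is within $2t\gamma+\eta\le\sigma/(2D)$ of the same entry of $E_P[\Phi\Phi^\top\mid ea]$. Lemma 1 then shows that every eigenvalue of $G$ is at least $\sigma/2$. Set

$$\kappa'_h(f)=\kappa_h(f\mid a)+\Phi(z_h)^\top G^{-1}\xi(f).$$

The added term sums to zero over $f$. Its absolute value is at most $(2D\eta/\sigma)P(f\mid ea)=\gamma P(f\mid ea)$. We check the three conditions for $ea$.

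For (A), the added term changes $\sum_hw'_h\Phi(z_h)\kappa_h(f\mid a)$ by $GG^{-1}\xi(f)=\xi(f)$, which cancels the error exactly.

For (B), the error is at most $(2t\gamma+\eta+\gamma)P(f\mid ea)$, and $\eta\le\gamma$.

For (C), inequality (1) shows that the added term multiplies $\kappa_h(f\mid a)$ by a factor within $1\pm2C\gamma$. Since $2C\gamma\le1/5$, the function $\kappa'_h$ is a positive distribution, and $(1+2C\gamma)/(1-2C\gamma)\le\exp(5C\gamma)$.

*Step 3: an unobserved position.* The system for $e*$ is the union of the systems for $e0$ and $e1$, with weights scaled by $P(0\mid e)$ and $P(1\mid e)$. Its quantity $m_T(f)$ combines the quantities $m_{T\setminus\{t+1\}}(f)$ of those two systems with coefficients $\pm P(a\mid e)$. The same combination gives $m^\star_T(f)$. So (A), (B) and (C) are inherited.

Only particles with fractional $q_h$ appear in both halves of the union. Each step therefore adds at most $L+LD$ particles, and no system has more than $N=1+nL(D+1)$.

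*The policy.* Under a prefix $e$ of length $t$, the states of $H_{t+1}$ stand for the particles of the system for $e*$. A state is labeled by an index and by the last bit of its completion, which it emits. A particle $h$ of the system for $e$ moves to the extension of its piece $h'$ by the bit $a$ with probability $(w_{h'}/w_h)\,q_{h'}(a)$. For $t=0$ this defines the prior of $H_1$. Unused rows are arbitrary.

By induction, given $e_{\le t}$, node $H_t$ is distributed according to the weights of the system for $e_{\le t}$. Each particle has a single predecessor, so $X_{\le t}=z_{H_t}$. Also, $P^e(X_{t+1}=a\mid e_{\le t})=P(a\mid e_{\le t})$, which lies in $(0,1)$.

At $t=n$ the future is empty, and (A) says that $E^e[\chi_T\mid e]=E_P[\chi_T\mid e]$ for all $T\subseteq U(e)$ with $|T|\le r$. So the policy $r$-represents $P$ with $2N$ states. Proposition 1 gives a Testing HMM with $4N=(nC)^{O(r)}$ states. □

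**Proposition 5** Let $e$ consist of $t$ stars followed by $f$. The CPTs of the first $t$ steps do not depend on $f$. Hence neither does $\nu_h=P^e(X_{\le t}\mid H_t=h)$, which we define arbitrarily when $h$ has probability zero. In the selected HMM, $H_t$ separates $X_{\le t}$ from the evidence. So for $T\subseteq\{1,\dots,t\}$ with $|T|\le r$,

$$P(x_T\mid f)=Q(x_T\,\|\,e)=\sum_hP^e(h\mid e)\,\nu_h(x_T).\qquad\square$$

**Theorem 3** *Part 1.* Let $t=\lfloor n/2\rfloor$. Suppose the first $t$ bits are uniform and the next $t$ bits copy them. The rows of the marginal matrix then span a copy of the space of multilinear polynomials of degree at most $r$ in $t$ variables. So some minor of order $\sum_{j\le r}\binom tj$ is nonzero. This minor is a polynomial in $P$, hence nonzero for almost every $P$. Apply Proposition 5.

*Part 2.* The state at time $t$ holds a set $J$ of $r$ positions, the values $X_i$ for $i\in J$ with $i\le t$, and $X_t$. The set $J$ is drawn uniformly at the start and never changes. At $t=0$ the state is $J$ alone, and this step is absorbed into the prior of $H_1$.

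For each prefix $e$ of length $t$, we must choose the probability $q_e(h)$ that $X_{t+1}=1$ in state $h$. We require

$$\sum_hA_{T,h}\,q_e(h)=b_T\qquad\text{for all }T\subseteq U(e)\text{ with }|T|\le r,\tag{4}$$

where

$$A_{T,h}=E^e[\chi_T\mathbf 1\{H_t=h\}\mid e],\qquad b_T=E_P[\chi_T\mathbf 1\{X_{t+1}=1\}\mid e].$$

If the moments of order at most $r$ are correct for $e$, then (4) makes them correct for $e0$, $e1$ and $e*$. So it suffices to solve (4) in $(0,1)$ for all prefixes.

When $P$ is uniform, $q\equiv1/2$ is a solution. In that case $A_{T,h}=P^e(h\mid e)\chi_T(h)$ if $T\subseteq J\cup\{t\}$, and $A_{T,h}=0$ otherwise. Suppose $v^\top A=0$. For each $J$, the polynomial $\sum_{T\subseteq J\cup\{t\}}v_T\chi_T$ then vanishes identically. Every $T$ lies in some $J$, so $v=0$. Thus $A$ has full row rank.

For $P$ near the uniform distribution, define by induction on $t$

$$q_e=\tfrac12\mathbf 1+A^\top(AA^\top)^{-1}\big(b-\tfrac12A\mathbf 1\big).$$

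The matrix $A$ is continuous in the earlier choices. So each of the finitely many $q_e$ is defined and continuous near the uniform distribution, and equals $\frac12\mathbf 1$ there. On a small enough neighborhood, all entries lie in $(0,1)$. The policy has at most $2^{r+1}\binom nr$ states, and Proposition 1 doubles this number.

*Part 3.* Let the first $2m$ bits $(x,y)$ have probability $\frac12 2^{-m}\mathbf 1\{x=y\}+\frac12 4^{-m}$, and let any other bits be independent and fair. All probabilities are within a factor $2^m+1$ of each other, so $P$ is $C$-bounded.

Write the bits as signs. The mean of the first block given a future that starts with $y$ is $y/2$. By Proposition 5, there are $v_1,\dots,v_k\in[-1,1]^m$ whose convex hull contains every $y/2$. So every $y$ satisfies $\langle v_h,y\rangle\ge m/2$ for some $h$. By Hoeffding's inequality, each $v_h$ serves at most a fraction $\exp(-m/8)$ of the vectors $y$. Hence $k\ge\exp(m/8)\ge C^{1/18}$, using $C\le9^m$. □

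**Theorem 4** A minor of the marginal matrix is a polynomial in the parameters of the data-generating model. By Proposition 5, it suffices in each case to give one parameter setting, possibly deterministic, with a nonzero minor of the required order.

For the first part, let the hidden chain move around a cycle of $K$ states from a uniform start, and let exactly one state emit $1$. Take $t=K$. There are $K$ possible futures, one for each starting state. On these columns, the rows $X_i=1$ for $i=1,\dots,K$ form a permutation matrix divided by $K$.

For the second part, let the hidden bits follow the cyclic sequence $00010111$ from a uniform starting point, and let the observables copy them. Every string of three bits occurs once in this cycle, so this is a third-order chain. Take $t=8$. The future has at least three bits and identifies the starting point. With suitably ordered columns, the rows $X_i=1$ for $i=1,\dots,8$ form a circulant matrix. Its eigenvalues are nonzero multiples of $1+\omega^2+\omega^3+\omega^4$, where $\omega^8=1$. This expression equals $4$ at $\omega=1$, equals $2$ at $\omega=-1$, equals $1-\omega$ when $\omega^2=-1$, and equals $\omega^2(1+\omega)$ when $\omega^4=-1$. None of these is zero, so the rank is $8$. □
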